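# Advice Elimination Bounds for Nominal Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Advice DFAs read a fixed advice string alongside their input, and nominal DFAs read letters that carry data values. Zhou recently proved query learning bounds for each model. We combine the two, so that the advice itself carries data, and ask how much such advice is worth. With one register it already yields languages that no advice DFA recognizes. We show that it can nevertheless be eliminated whenever the language has a neutral letter, and we determine the cost. For fixed $k$ and advice letters of fixed dimension, $n$ orbits and $k$ registers with advice are worth $\Theta(n^{2^k})$ orbits without it. We deduce a tight size bound for nonregular languages, and query learning bounds that need no restriction on string length. Advice can also be eliminated from weighted automata.

**Keywords:** Advice automata · Nominal automata · Neutral letter · Query learning

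## 1 Introduction

Automata whose transitions change with time go back to Salomaa in 1968 [14]. In the formulation of Kruckman et al. [11], an *advice DFA* sees the $t$-th letter of a fixed infinite string as it reads the $t$-th letter of its input. They show that every enlargement of the finite advice alphabet makes the model strictly stronger. The *nominal DFAs* of Bojańczyk, Klin and Lasota [3] enlarge the input alphabet instead. Their letters carry *atoms* from an infinite set, which can be stored in registers and compared for equality.

Zhou [16] studies the two models side by side. Using the method of Chase and Freitag [6], he obtains query learning bounds for each from its Myhill–Nerode theorem. His two definitions have an evident common generalization: a nominal DFA that reads advice over a nominal alphabet. We call this a *nominal advice DFA*, and we ask how much a nominal DFA gains from being advised.

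Because it can store atoms from the advice, such an automaton has unbounded memory even on binary input. The advice can also list the graph of any function on atoms, which the automaton can then apply to a register. To separate the power to compute from mere knowledge of positions, we use the standard test of a *neutral letter* [2], a letter whose insertion or deletion never affects membership. For a reactive system, this means that its behavior does not depend on when it is left idle.

#### Organization of Paper and Summary of Results

Section 2 fixes notation. Section 3 defines the model and eliminates the advice. An automaton has *type* $(n,k,p)$ if its state set has at most $n$ orbits, each state carries at most $k$ atoms, and each advice letter carries at most $p$ atoms. We always take $n,p\ge1$. Put
$$S(n,k,p)=\frac1{4p}\Big(8(k+1)(2k+1)^k\,np\Big)^{2^k}.$$

**Theorem 1.** *Let $L$ be a language over an orbit-finite alphabet $A$. Suppose that $L$ has a neutral letter and is recognized by a nominal advice DFA of type $(n,k,p)$.*

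*(i) If $L$ is a $G$-language, then it is recognized without advice by a nominal DFA with fewer than $S(n,k,p)$ orbits and nominal dimension at most $k$. In particular, if $A$ is finite then $L$ is regular.*

*(ii) In every case, $L$ is nominal regular with finitely many constants. That is, for some finite set $C$ of atoms, $L$ is $G_C$-invariant and $A^*/{\equiv_L}$ has finitely many $G_C$-orbits.*

Section 4 gives a matching example.

**Theorem 2.** *Let $k\ge1$ and $n\ge3\cdot30^k$. Some $G$-language with a neutral letter is recognized by a nominal advice DFA of type $(n,k,p)$, although every nominal DFA for it has at least*
$$\frac1p\Big(\frac{np}{2\cdot30^k}\Big)^{2^k}$$
*orbits.*

So the worst-case cost of elimination is $\Theta(n^{2^k}p^{2^k-1})$, with constants depending only on $k$. Each additional register squares the value of the advice.

Section 4 also draws two consequences, for fixed $k$ and $p$. A nonregular language with a neutral letter over a finite alphabet needs $\Omega(m^{1/2^k})$ orbits at infinitely many input lengths $m$, and this is attained (Theorem 3). The languages in Theorem 1(i) can be learned with a number of queries polynomial in $n$, and the degree must be exponential in $k$ (Theorem 4). Section 5 eliminates advice from weighted automata (Theorem 5).

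#### Discussion & Related Work

Statements that a neutral letter makes positional information useless are called *Crane Beach* properties. Barrington et al. [2] prove one for first-order logic with monadic numerical predicates, and refute it for arbitrary numerical predicates. The closest result to ours is that of Fijalkow and Paperman [7]. They prove the property for monadic second-order logic with monadic predicates, or equivalently for automata with length-dependent advice over a finite alphabet. This corresponds to the case $k=0$ of Theorem 3. Küçük, Say and Yakaryılmaz [12] strengthen advice in another direction, by giving it a separate head. We know of no earlier work on advice that carries data.

For advice DFAs, elimination is immediate. Padding brings any finite set of strings to a common length, and at each length an $n$-state automaton distinguishes at most $n$ classes. With data in the advice, this argument only bounds the number of classes of strings of length at most $m$ by a polynomial in $m$. The usual Ramsey technique of spreading the non-neutral letters far apart also fails, since it gives the automaton time to consult large tables.

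We instead place the letters in epochs of decreasing length. This idea comes from the chronogram method of Fredman and Saks [9] for dynamic data structures. We run it on a depth-first tour of the minimal automaton, which makes it apply to every language and gives the exact exponent. The matching example precomputes carries in slowly changing digits, as fast hardware counters do [15]. Theorem 3 is an analogue of Karp's linear lower bound on the size of DFAs that agree with a nonregular language up to a given length [10], and its last step is Karp's argument.

## 2 Preliminaries

### 2.1 Nominal sets

We follow [3, 16]. The atoms are the elements of $\mathbb N$, and $G=\operatorname{Sym}(\mathbb N)$. For a set $X$ of atoms, $G_X$ is its pointwise stabilizer. An element of a $G$-set is *supported* by $X$ if $G_X$ fixes it. A *nominal set* is a $G$-set in which each element $q$ has a finite support. It then has a least one, written $\operatorname{supp}(q)$. The *nominal dimension* of the set is the supremum of $|\operatorname{supp}(q)|$. The set is *orbit-finite* if it has finitely many orbits. A map is *equivariant* if it commutes with the action.

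We use the following standard facts [3]:

- $\operatorname{supp}(\pi\cdot q)=\pi(\operatorname{supp}(q))$ for $\pi\in G$.
- Equivariant maps do not enlarge supports.
- The support of a tuple is the union of the supports of its entries.
- Finite products of orbit-finite nominal sets are orbit-finite.
- Elements of a finite nominal set have empty support.

**Lemma 1.** *Let $Q$ be a nominal set with at most $n$ orbits and nominal dimension at most $k$, and let $X$ be a finite set of atoms. Each $q\in Q$ can be assigned an $X$-pattern so that:*

*(i) for each $Y\subseteq X$, the elements with $\operatorname{supp}(q)\cap X\subseteq Y$ have at most $n(|Y|+1)^k$ patterns;*

*(ii) if $q$ and $q'$ have the same pattern, then $q'=\pi\cdot q$ for some $\pi$ that moves only atoms of $(\operatorname{supp}(q)\cup\operatorname{supp}(q'))\setminus X$.*

*In particular, $Q$ has finitely many $G_X$-orbits.*

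The proof is in Appendix A.

### 2.2 Languages, automata and queries

Let $A$ be an orbit-finite nominal set. A *language* is a function $L:A^*\to\{0,1\}$. It is a *$G$-language* if it is $G$-invariant, which is automatic for finite $A$. Write $x\equiv_Ly$ if $L(xz)=L(yz)$ for all $z$.

A *nominal DFA* has an orbit-finite nominal set of states, an equivariant transition function, an initial state fixed by $G$, and a $G$-invariant set of accepting states. The class $\mathcal L^{\rm nom}_A(n,k)$ consists of the languages recognized with at most $n$ orbits and nominal dimension at most $k$. By the nominal Myhill–Nerode theorem ([3, Theorem 5.2], [16, Theorem 5]), a $G$-language $L$ is in this class exactly when $A^*/{\equiv_L}$ obeys the same two bounds.

Throughout, $e\in A$ is a letter fixed by $G$. A *padding* of a string is obtained by inserting copies of $e$. The letter $e$ is *neutral* for a function $f$ on $A^*$ if $f(xey)=f(xy)$ for all $x,y$. If $e$ is neutral for $L$, every string is $\equiv_L$-equivalent to its paddings.

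In Angluin's model [1], a *membership query* asks for the value of an unknown target on a string. An *equivalence query* submits a hypothesis and receives either *yes* or a string on which it is wrong. The *(EQ+MQ)-query complexity* of a class is the least worst-case number of queries needed to receive *yes*.

## 3 Eliminating Advice from Nominal DFAs

### 3.1 Overview of nominal advice DFAs

**Definition 1 (Nominal Advice DFA).** A *nominal advice DFA* $M$ over $A$ is given by:

- orbit-finite nominal sets $Q$ (the states) and $\Gamma$ (the advice alphabet);
- an arbitrary advice string $\alpha=\alpha_1\alpha_2\cdots\in\Gamma^\omega$;
- an equivariant function $\delta:Q\times A\times\Gamma\to Q$;
- an initial state $q_0$ fixed by $G$, and a $G$-invariant set $F\subseteq Q$.

Put $M(\epsilon)=q_0$ and $M(wa)=\delta(M(w),a,\alpha_{|w|+1})$. The automaton accepts $w$ if $M(w)\in F$. It has *type* $(n,k,p)$ if $Q$ has at most $n$ orbits and nominal dimension at most $k$, and $\Gamma$ has nominal dimension at most $p$. The number of orbits of $\Gamma$ is unrestricted.

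Finite $Q$, $A$ and $\Gamma$ give advice DFAs, and a one-letter $\Gamma$ gives nominal DFAs. The recognized language need not be a $G$-language, since input atoms can be compared with advice atoms.

**Example 1.** Let $A=\{0,1\}$, $\Gamma=\mathbb N^2$ and $\alpha_t=(2t,t)$. The automaton checks that its input lies in $0^+1^+$. On each $0$ it stores the first atom of the advice letter. On each $1$ it enters an accepting state if the second atom equals the stored one. It recognizes $\{0^i1^i: i\ge1\}$, which no advice DFA does [11].

**Lemma 2.** *Let $M$ recognize $L$, and let $x,y\in A^*$.*

*(i) If $|x|=|y|$ and $M(x)=M(y)$, then $x\equiv_Ly$.*

*(ii) Let $X=\operatorname{supp}(M(x))\cup\operatorname{supp}(\alpha_{|x|+1}\cdots\alpha_{|xy|})$. Then $\operatorname{supp}(M(xy))\subseteq X\cup\operatorname{supp}(y)$, and $M(x\,(\pi\cdot y))=\pi\cdot M(xy)$ for all $\pi\in G_X$.*

*Proof.* In (i), the two runs continue from the same state with the same advice. In (ii), $M(xy)$ is an equivariant function of $M(x)$, $y$ and the displayed part of the advice. ∎

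### 3.2 Collisions between padded strings

The next proposition is the core of the argument. It makes no assumption on the language of $M$.

**Proposition 1.** *Let $M$ have type $(n,k,p)$, let $S=S(n,k,p)$, and let $U\subseteq A^*$ be a prefix-closed set of $S$ strings. Then there are*

- *distinct $u,u'\in U$ with $|u|\le|u'|$,*
- *paddings $xy$ of $u$ and $xy'$ of $u'$ with $|xy|=|xy'|\le4S$, and*
- *a permutation $\pi$ moving only atoms that occur in $U$,*

*such that*
$$M(xy')=\pi\cdot M(xy)=M(x\,(\pi\cdot y)).$$

*Proof.* Put $K=n(2k+1)^k$, $T_0=4(k+1)K$ and $T_{j+1}=2pT_j^2$. Then $2pT_j=(2pT_0)^{2^j}$, so $T_k=2S$. Moreover, $T_j$ divides $T_{j+1}$, and
$$T_0+\dots+T_j\le2T_j,\qquad\prod_{i<j}2pT_i=\frac{T_j}{T_0}.\tag{1}$$

**Step 1: Blocks.** Regard $U$ as a tree with root $\epsilon$. A depth-first tour, crossing each edge in both directions, lists $2S-1$ vertices. Repeat the last one to obtain a list of length $T_k$. Mark one occurrence of each $u\in U$.

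For $0\le j\le k$, cut the list into consecutive *$j$-blocks* of length $T_j$. These partitions are nested. The entries of a $j$-block form a connected subtree with at most $T_j$ vertices. Its shortest entry, the *root* of the block, is therefore a prefix of every entry, and every entry extends it by fewer than $T_j$ letters.

**Step 2: Paddings.** For $u\in U$, let $r_j$ be the root of the $j$-block containing the marked occurrence of $u$, and let $r_{-1}=u$. Then $r_k=\epsilon$, and $r_{j-1}=r_jv_j$ for some $v_j$ with $|v_j|<T_j$. Define
$$w_u=\big(v_ke^{T_k-|v_k|}\big)\big(v_{k-1}e^{T_{k-1}-|v_{k-1}|}\big)\cdots\big(v_0e^{T_0-|v_0|}\big).$$
This is a padding of $u$, of length $T_k+\dots+T_0\le4S$.

Call the positions of the factor with index $j$ *epoch $j$*, so epoch $0$ comes last. The part of $w_u$ before epoch $j$ depends only on the $j$-block of $u$. Hence each $j$-block $B$ determines the state $s_B$ in which $M$ begins epoch $j$.

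**Step 3: Levels.** Let $D_j$ be the set of atoms in the advice letters of epochs $j,j-1,\dots,0$. Then $D_0\subseteq\dots\subseteq D_k$, and $|D_j|\le2pT_j$ by (1). Write $q_u=M(w_u)$. The *level* of $u$ is the least $j$ such that
$$|\operatorname{supp}(q_u)\cap D_j|\le j.$$
It exists because $j=k$ qualifies.

Suppose $u$ has level $j$, and put $Z_u=\operatorname{supp}(q_u)\cap D_j$. For each $i<j$, the set $\operatorname{supp}(q_u)\cap D_i$ has at least $i+1$ elements. We can thus successively choose distinct atoms $a_0,\dots,a_{j-1}\in Z_u$ with $a_i\in D_i$. Since $|Z_u|\le j$, they exhaust $Z_u$. By (1), there are at most $T_j/T_0$ possibilities for $Z_u$.

**Step 4: Counting.** The *signature* of $u$ consists of its level $j$, its $j$-block $B$, the set $Z_u$, and the $X$-pattern of $q_u$ for $X=D_j\cup\operatorname{supp}(s_B)$.

The set $\operatorname{supp}(q_u)\cap X$ lies in $Z_u\cup\operatorname{supp}(s_B)$, which has at most $2k$ elements. By Lemma 1(i), once $j$, $B$ and $Z_u$ are given there are at most $K$ patterns. The number of signatures is therefore at most
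$$\sum_{j=0}^k\frac{T_k}{T_j}\cdot\frac{T_j}{T_0}\cdot K=\frac{T_k}4<S.$$

So two distinct strings $u,u'$ share a signature, and we name them so that $|u|\le|u'|$. Write $w_u=xy$ and $w_{u'}=xy'$, where $x$ is their common part before epoch $j$. Lemma 1(ii) gives $\pi\in G_X$ with $\pi\cdot q_u=q_{u'}$, moving only atoms in the supports of these two states. By Lemma 2(ii), every atom it moves occurs in $y$ or $y'$, and $M(x\,(\pi\cdot y))=\pi\cdot q_u$. ∎

### 3.3 Elimination bound for nominal advice DFAs

In this subsection, $M$ has type $(n,k,p)$ and recognizes a language $L$ with neutral letter $e$. We write $S=S(n,k,p)$.

**Proposition 2.** *If $L$ is a $G$-language, then $A^*/{\equiv_L}$ has fewer than $S$ orbits and nominal dimension at most $k$.*

*Proof.* Suppose there are at least $S$ orbits. Starting from $\{\epsilon\}$, we grow a prefix-closed set $U$ of $S$ strings whose classes lie in distinct orbits. As long as some orbit is missed, some $ua$ with $u\in U$ and $a\in A$ represents a new one. Otherwise, by equivariance, the union of the represented orbits would be closed under appending letters, and so would be everything.

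Apply a permutation to $U$ so that its atoms avoid those of $\alpha_1\cdots\alpha_{4S}$. Now apply Proposition 1. The resulting $\pi$ fixes all atoms of these advice letters. Lemma 2(ii), with empty prefix, gives
$$M(\pi\cdot(xy))=\pi\cdot M(xy)=M(xy').$$
By Lemma 2(i) and neutrality, $\pi\cdot u\equiv_Lu'$. This contradicts the choice of $U$.

For the dimension, each orbit contains the class of a string $u$ whose atoms avoid $D=\operatorname{supp}(\alpha_1\cdots\alpha_{|u|})$. This class is supported by $\operatorname{supp}(u)$. By Lemma 2, it is also supported by $D\cup\operatorname{supp}(M(u))$. Its least support lies in the intersection, hence in $\operatorname{supp}(M(u))$. ∎

If $L$ is not a $G$-language, we cannot move the input away from the advice. The second equality of Proposition 1 handles this case.

**Proposition 3.** *Every string is $\equiv_L$-equivalent to one of length less than $S$.*

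*Proof.* Suppose $w$ is shortest in its class and $|w|\ge S$. Then $e$ does not occur in $w$. Apply Proposition 1 to the prefixes of $w$ of length less than $S$. We obtain $|u|<|u'|$ and, by Lemma 2(i), $x\,(\pi\cdot y)\equiv_Lu'$.

Erasing $e$ from $x\,(\pi\cdot y)$ leaves a string $v\equiv_Lu'$ of length $|u|$. Replacing the prefix $u'$ of $w$ by $v$ gives a shorter string in the class of $w$, a contradiction. ∎

**Proposition 4.** *$L$ is $G_C$-invariant for some finite set $C$ of atoms.*

*Proof.* Let $n'$ be the number of orbits of $Q\times Q$. Put $S'=S(n',2k,2p)$ and $C=\operatorname{supp}(\alpha_1\cdots\alpha_{S'})$, and take $\sigma\in G_C$.

With advice $\sigma\cdot\alpha$, the automaton recognizes $L^\sigma(w)=L(\sigma^{-1}\cdot w)$, for which $e$ is also neutral. Running the two automata in parallel recognizes the symmetric difference of $L$ and $L^\sigma$, with type $(n',2k,2p)$. This language has neutral letter $e$. It vanishes on strings of length at most $S'$, because $\alpha$ and $\sigma\cdot\alpha$ share their first $S'$ letters. By Proposition 3, it vanishes everywhere. ∎

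*Proof of Theorem 1.* Part (i) follows from Proposition 2 and the nominal Myhill–Nerode theorem. For (ii), take $C$ from Proposition 4. Every class meets $A^{<S}$ by Proposition 3, and $A^{<S}$ has finitely many $G_C$-orbits by Lemma 1. ∎

*Remark 1.* The theorem also excludes languages without a neutral letter. In contrast to Example 1, no nominal advice DFA recognizes the strings with equally many $0$s and $1$s. Reading two letters at a time, it would recognize a nonregular language over the alphabet $\{00,11,01\}$ with neutral letter $01$.

*Remark 2.* For finite $A$, Theorem 1(i) and Theorem 3 below hold for every data symmetry with least supports, including the total order symmetry. Some assumption on the symmetry is necessary. Appendix B proves both claims.

## 4 Counting with Nominal Advice DFAs

### 4.1 Overview of the counter

Assume that $A$ has a letter other than $e$. Fix integers $k,p\ge1$ and $b\ge2$, and put
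$$b_0=2^kb,\qquad b_j=(bp)^{2^{j-1}}\quad(1\le j\le k),\qquad P_j=b_0\cdots b_{j-1}.$$
By induction,
$$pP_j=2^kb_j\quad(1\le j\le k),\qquad N:=P_{k+1}=\frac{2^k(bp)^{2^k}}p.\tag{2}$$

Let $\#w$ be the number of letters of $w$ other than $e$. The *digits* of $w$ are the integers $0\le d_j<b_j$ with
$$\#w\equiv d_0+d_1P_1+\dots+d_kP_k\pmod N.$$
For $1\le j\le k$, fix any coloring $\chi_j:\mathbb Z/b_j\to\{0,1,2\}$ such that $\chi_j(d)=0$ exactly when $d=0$.

We keep $d_0$ in the finite control and each other digit in a register. Digit $j$ changes at most once in $P_j$ steps, which leaves enough time for the advice to list all $b_j$ of its values.

**Proposition 5.** *Every language that depends only on $(d_0,\chi_1(d_1),\dots,\chi_k(d_k))$ is recognized by a nominal advice DFA of type $(30^kb+1,k,p)$.*

*Proof.* Choose distinct atoms $\langle j,d\rangle$ for $1\le j\le k$ and $d\in\mathbb Z/b_j$. An *entry* is an element of $\{1,\dots,k\}\times\mathbb N\times\{0,1,2\}$, with $G$ acting on the middle coordinate. For $t=0,1,2,\dots$ in turn, list the $k$ entries
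$$\big(j,\ \langle j,t\rangle,\ \chi_j(t+1)\big),\qquad j=1,\dots,k,$$
where $t$ is read modulo $b_j$. Cut this list into groups of $p$ entries to form the advice letters.

A state records $d_0$. For each $j\ge1$ it also records the color $\chi_j(d_j)$, a register, and one of five modes. We maintain the following invariants.

- In mode $\mathrm{ready}(\gamma)$, where $\gamma\in\{0,1,2\}$, the register holds $\langle j,d_j\rangle$ and $\gamma=\chi_j(d_j+1)$.
- In mode $\mathrm{seek}$, the register holds $\langle j,d_j-1\rangle$.
- In mode $\mathrm{load}$, the register is empty, and the next entry with index $j$ carries $\langle j,d_j\rangle$.

Initially $d_0$ and all colors are $0$, and all modes are $\mathrm{load}$.

In each step, the automaton first processes the $p$ entries in order. On an entry $(j,a,\gamma)$, it does at most one of the following.

- If mode $j$ is $\mathrm{seek}$ and register $j$ holds $a$, it empties the register and switches to $\mathrm{load}$.
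- If mode $j$ is $\mathrm{load}$, it stores $a$ and switches to $\mathrm{ready}(\gamma)$.

It then reads the input letter. Unless this is $e$, it increments $d_0$ modulo $b_0$, carrying into digit $1$ on overflow. A carry into digit $j$ in mode $\mathrm{ready}(\gamma)$ sets the color to $\gamma$ and the mode to $\mathrm{seek}$. If $\gamma=0$ and $j<k$, the carry passes at once to digit $j+1$.

These rules preserve the invariants, provided every carry finds its digit ready. Between consecutive carries into digit $j$, and before the first, the automaton processes at least $pP_j\ge2kb_j$ entries, by (2). At least $2b_j$ of them have index $j$. Seeking takes at most $b_j$ such entries and loading takes one, so the digit is ready in time.

To make $\delta$ total, go to a sink if a carry finds its digit unready or if two registers would hold the same atom. Neither happens with our advice. The rules only copy and compare atoms, so $\delta$ is equivariant. Each choice of $d_0$, colors and modes gives one orbit, for a total of $b_0\cdot15^k+1=30^kb+1$. Acceptance is determined by $d_0$ and the colors. ∎

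### 4.2 Size bounds for nominal advice DFAs

*Proof of Theorem 2.* Take $b=\lfloor(n-1)/30^k\rfloor$, so $b\ge2$ and $b\ge n/(2\cdot30^k)$. Let $L$ consist of the strings $w$ such that $N$ divides $\#w$. This says that all digits are $0$, so Proposition 5 applies. The relation $\equiv_L$ has $N$ classes, each fixed by $G$. Hence every nominal DFA for $L$ has at least $N$ orbits, and (2) gives the bound. ∎

We next allow a different automaton, with different advice, for each input length.

**Theorem 3.** *Let $A$ be finite.*

*(i) Let $L$ be a nonregular language with a neutral letter. For each $m$, let $M_m$ have type $(n_m,k_m,p_m)$ and agree with $L$ on $A^m$. Then $S(n_m,k_m,p_m)>m/6$ for infinitely many $m$.*

*(ii) For all $k,m\ge1$, some automaton of type $(n,k,1)$ with $n\le2\cdot30^km^{1/2^k}+1$ agrees on $A^{\le m}$ with the nonregular language $\{w:\#w\text{ is a power of two}\}$.*

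*Proof.* (i) Suppose not. Let $\ell$ be large and $m=6\ell$, so that $S=S(n_m,k_m,p_m)\le\ell$. Write $u\approx u'$ if $L(uz)=L(u'z)$ whenever $|z|\le2\ell$.

Every prefix-closed set of $S$ strings contains two distinct $\approx$-equivalent strings. Indeed, the strings carry no atoms, so Proposition 1 gives paddings of equal length at most $4\ell$ on which $M_m$ reaches the same state. Any suffix of length at most $2\ell$ can be padded to make the total length $m$.

Let $U$ be a maximal prefix-closed set of pairwise $\approx$-inequivalent strings. Then $|U|<\ell$, and each $ua$ with $u\in U$ and $a\in A$ is equivalent to a member of $U$. Use that member as the $a$-successor of $u$ in a DFA $B_\ell$ with state set $U$. Its initial state is $\epsilon$, and $u$ is accepting when $L(u)=1$.

If $B_\ell$ has run $u_0,\dots,u_r$ on $a_1\cdots a_r$, with $r\le2\ell$, then
$$L(u_{i-1}a_i\cdots a_r)=L(u_ia_{i+1}\cdots a_r)\qquad(1\le i\le r).$$
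So $B_\ell$ agrees with $L$ up to length $2\ell$.

Inequivalent DFAs with $s$ and $s'$ states differ on a string of length at most $s+s'-2$ [13]. Thus $B_\ell$ and $B_{\ell+1}$ are equivalent for all large $\ell$. Their common language is $L$, which is then regular, a contradiction.

(ii) Take $p=1$, and let $b\ge2$ be the least power of two with $b^{2^k}\ge m$. Then $b\le2m^{1/2^k}$ and $N>m$. All $b_j$ are powers of two. A number below $N$ is therefore a power of two exactly when it has one nonzero digit and that digit is a power of two. Give powers of two color $1$ and other nonzero digits color $2$, and apply Proposition 5. ∎

For fixed $k\ge1$ and $p$, the exponent $1/2^k$ is thus exact. If $n_m$ and $p_m$ are polylogarithmic in $m$, part (i) gives $k_m\ge(1-o(1))\log_2\log_2m$ infinitely often. Part (ii) attains this with $k=\lceil\log_2\log_2m\rceil$.

### 4.3 Learning bound for nominal advice DFAs

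Zhou's bound for advice DFAs requires a limit on string length, since there are uncountably many targets. A neutral letter removes this need, even when the advice carries data. Let $\mathcal N_A(n,k,p)$ be the class of $G$-languages with neutral letter $e$ that are recognized with type $(n,k,p)$.

**Theorem 4.** *Fix $A$, let $k\ge1$, and put $S=S(n,k,p)$. The (EQ+MQ)-query complexity of $\mathcal N_A(n,k,p)$ with queries from $\mathcal L^{\rm nom}_A(S,k)$ is at most $S^{O(k)}$. If $n\ge3\cdot30^k$, it is at least*
$$\Big(\frac{np}{2\cdot30^k}\Big)^{2^{k-1}},$$
*even with arbitrary hypotheses.*

*Proof.* By Theorem 1, the class is contained in $\mathcal L^{\rm nom}_A(S,k)$. For fixed $A$, the latter class has query complexity at most $S^{O(k)}/k^k$ with queries from itself [16, Theorem 6].

For the lower bound, choose $b$ as in the proof of Theorem 2. For $0<d<b_k$, let $W_d$ be the set of strings with top digit $d$. These sets are disjoint and nonempty. Since $\chi_k$ is arbitrary on nonzero digits, Proposition 5 puts every union of them in $\mathcal N_A(n,k,p)$.

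The oracle decides the target on at most one new set $W_d$ per query. It answers a membership query by deciding the set containing the string, if there is one and it is still undecided. It answers an equivalence query by picking a string in an undecided set and deciding that set against the hypothesis. None of the first $b_k-1$ queries ends the game, so at least $b_k=(bp)^{2^{k-1}}$ are needed. ∎

## 5 Eliminating Advice from Weighted Automata

### 5.1 Overview of weighted automata with advice

A weighted automaton follows many runs at once, and these runs can together hold unboundedly many atoms. The count in Proposition 1 then fails, and we replace it by cancellation.

Let $A$ be finite and let $\mathbb F$ be a field. We add advice to the weighted automata of Bojańczyk, Klin and Moerman [4].

**Definition 2 (Weighted Nominal Advice Automaton).** Let $Q,\Gamma,\alpha$ be as in Definition 1. The transitions are given by a $G$-invariant function $\mu:Q\times A\times\Gamma\times Q\to\mathbb F$. We require that $\mu(q,a,\gamma,q')=0$ unless $\operatorname{supp}(q')\subseteq\operatorname{supp}(q)\cup\operatorname{supp}(\gamma)$; that is, atoms are never guessed. States have initial and final weights, with finitely many initial weights nonzero. The value $f(w)$ is the sum, over all runs on $w$ with advice $\alpha$, of the product of the initial, transition and final weights.

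The sum is finite, since by Lemma 1 only finitely many states are supported by a given finite set.

For $\beta\in\Gamma^r$ and $w\in A^r$, let $\mu_\beta(w)$ be the product of the $Q\times Q$ matrices $\mu(\cdot,w_i,\beta_i,\cdot)$. Extend $\mu_\beta$ and $f$ linearly to formal linear combinations of strings. Then:

(a) $\mu_{\beta\beta'}(zz')=\mu_\beta(z)\mu_{\beta'}(z')$;

(b) if $\mu_\beta(z)(q,q')\ne0$, then $\operatorname{supp}(q')\subseteq\operatorname{supp}(q)\cup\operatorname{supp}(\beta)$;

(c) $\mu_\beta(z)$ is constant on each $G_{\operatorname{supp}(\beta)}$-orbit of $Q\times Q$.

### 5.2 Elimination for weighted automata

Let $k$ and $p$ bound the nominal dimensions of $Q$ and $\Gamma$, and let $n'$ be the number of orbits of $Q\times Q$.

A combination $z$ *keeps at most $h$ atoms across* $\beta$ if $\mu_\beta(z)(q,q')\ne0$ implies $|\operatorname{supp}(q')\setminus\operatorname{supp}(\beta)|\le h$. For $h=-1$, this means $\mu_\beta(z)=0$.

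Let $\xi\in(A\setminus\{e\})^\omega$. We say that $z$ *follows* $\xi$ with *degree* $d$ if erasing $e$ turns $z$ into a nonzero multiple of $\xi_1\cdots\xi_d$ plus a combination of shorter strings.

**Proposition 6.** *For each $h=k,k-1,\dots,-1$ there is a length $R_h$ with the following property. For all $\beta\in\Gamma^{R_h}$ and $\xi\in(A\setminus\{e\})^\omega$, some combination of strings of length $R_h$ follows $\xi$ and keeps at most $h$ atoms across $\beta$.*

*Proof.* For $h=k$, take $R_k=0$ and the empty string. Suppose the claim holds for some $h\ge0$. Put
$$R=R_h,\qquad H=n'(2pR+1)^{2k},\qquad R_{h-1}=2R+H(R+1).$$
Split $\beta\in\Gamma^{R_{h-1}}$ as $\beta'\beta''\beta'''$, where the outer parts have length $R$.

Apply the hypothesis to $\beta'$ and $\xi$ to obtain a combination $x$, of degree $d$. For $0\le i\le H$, let $y_i$ be the $i(R+1)$ letters of $\xi$ after position $d$, padded to length $H(R+1)$. Apply the hypothesis to $\beta'''$ and the part of $\xi$ after these letters to obtain $x_i$.

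Each product $xy_ix_i$ follows $\xi$. Since $x_i$ has degree at most $R$, the degrees of the products strictly increase with $i$. Hence every nontrivial linear combination of them follows $\xi$.

Let $X=\operatorname{supp}(\beta)$ and $Y=\operatorname{supp}(\beta')\cup\operatorname{supp}(\beta''')$, so $|Y|\le2pR$. Let $E$ be the set of pairs in $Q\times Q$ whose support meets $X$ only within $Y$. By Lemma 1, $E$ consists of at most $H$ orbits of $G_X$. By (c), each of the $H+1$ matrices $\mu_{\beta''\beta'''}(y_ix_i)$ is constant on each of these orbits. So there are coefficients $\lambda_i$, not all zero, such that the matrix of $v=\sum_i\lambda_iy_ix_i$ vanishes on $E$. Put $z=xv$, which follows $\xi$.

Suppose that $\mu_\beta(z)(q,q')\ne0$ and that $Z=\operatorname{supp}(q')\setminus X$ has at least $h$ elements. By (a), some state $s$ satisfies
$$\mu_{\beta'}(x)(q,s)\ne0\qquad\text{and}\qquad\mu_{\beta''\beta'''}(v)(s,q')\ne0.$$
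By (b), $Z\subseteq\operatorname{supp}(s)$. Since $x$ keeps at most $h$ atoms, $\operatorname{supp}(s)\setminus\operatorname{supp}(\beta')=Z$. Also, column $q'$ of some $\mu_{\beta'''}(x_i)$ is nonzero, so in the same way $\operatorname{supp}(q')\setminus\operatorname{supp}(\beta''')=Z$.

Thus $(s,q')$ is supported by $Y\cup Z$ and lies in $E$, contrary to the choice of $v$. So $z$ keeps at most $h-1$ atoms across $\beta$. ∎

A function on $A^*$ is computed by a finite weighted automaton exactly when its residuals $w\mapsto f(uw)$ span a finite-dimensional space [5, 8].

**Theorem 5.** *Let $A$ be finite. If $f:A^*\to\mathbb F$ has a neutral letter and is computed by a weighted nominal advice automaton, then it is computed by a finite weighted automaton without advice. If $f$ takes only the values $0$ and $1$, it is a regular language.*

*Proof.* Let $R=R_{-1}$, and let $g$ be a nonzero function in the span of the residuals. By padding, $g(w)=f(vw)$ for a combination $v$ of strings of one length $t$. Let $w$ be shortest with $g(w)\ne0$. Then $e$ does not occur in $w$.

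Suppose $|w|\ge R$, and extend $w$ to some $\xi\in(A\setminus\{e\})^\omega$. Let $\beta=\alpha_{t+1}\cdots\alpha_{t+R}$. Proposition 6 gives a combination $z$ that follows $\xi$, with some degree $d\le R$, and has $\mu_\beta(z)=0$. Let $w'$ be $w$ without its first $d$ letters. By (a), $g(zw')=f(vzw')=0$.

On the other hand, erasing $e$ turns $zw'$ into $\lambda w$ plus shorter strings, with $\lambda\ne0$. So $g(zw')=\lambda g(w)\ne0$, a contradiction.

Restriction to the finite set $A^{<R}$ is therefore injective on the span of the residuals, and this span has finite dimension. If $f$ is $\{0,1\}$-valued, the same injectivity shows that it has finitely many residuals. ∎

Taking weights $0$ and $1$ over $\mathbb Q$, the theorem covers unambiguous nondeterministic automata that do not guess atoms.

## 6 Conclusion

Data in the advice gives a nominal DFA unbounded memory, but the automaton must wait for an atom to appear before it can store it. A neutral letter lets the input exploit this wait at $k+1$ time scales, one more than there are registers. The advice then adds no expressive power beyond finitely many constants, and for $G$-languages its gain in succinctness has exponent exactly $2^k$.

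We leave three questions open. The first is whether advice can be eliminated from arbitrary nondeterministic nominal automata with a neutral letter; the proof of Theorem 5 needs subtraction. The second is the exact exponent in Theorem 4. The third concerns languages without a neutral letter: can nominal advice DFAs of a fixed type, on strings of length at most $m$, be learned with polynomially many queries in $m$ using hypotheses of a fixed type?

## References

1. Angluin, D.: Learning regular sets from queries and counterexamples. Inf. Comput. 75, 87–106 (1987)
2. Barrington, D.A.M., Immerman, N., Lautemann, C., Schweikardt, N., Thérien, D.: First-order expressibility of languages with neutral letters or: The Crane Beach conjecture. J. Comput. Syst. Sci. 70(2), 101–127 (2005)
3. Bojańczyk, M., Klin, B., Lasota, S.: Automata theory in nominal sets. Log. Methods Comput. Sci. 10(3) (2014)
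4. Bojańczyk, M., Klin, B., Moerman, J.: Orbit-finite-dimensional vector spaces and weighted register automata. In: LICS (2021)
5. Carlyle, J.W., Paz, A.: Realizations by stochastic finite automata. J. Comput. Syst. Sci. 5(1), 26–40 (1971)
6. Chase, H., Freitag, J.: Bounds in query learning. In: COLT, pp. 1142–1160 (2020)
7. Fijalkow, N., Paperman, C.: Monadic second-order logic with arbitrary monadic predicates. ACM Trans. Comput. Log. 18(3) (2017)
8. Fliess, M.: Matrices de Hankel. J. Math. Pures Appl. 53, 197–222 (1974)
9. Fredman, M.L., Saks, M.E.: The cell probe complexity of dynamic data structures. In: STOC, pp. 345–354 (1989)
10. Karp, R.M.: Some bounds on the storage requirements of sequential machines and Turing machines. J. ACM 14(3), 478–489 (1967)
11. Kruckman, A., Rubin, S., Sheridan, J., Zax, B.: A Myhill-Nerode theorem for automata with advice. EPTCS 96 (2012), arXiv:1210.2462
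12. Küçük, U., Say, A.C.C., Yakaryılmaz, A.: Finite automata with advice tapes. arXiv:1312.2268 (2013)
13. Moore, E.F.: Gedanken-experiments on sequential machines. In: Automata Studies, pp. 129–153. Princeton University Press (1956)
14. Salomaa, A.: On finite automata with a time-variant structure. Inf. Control 13(2), 85–98 (1968)
15. Vuillemin, J.E.: Constant time arbitrary length synchronous binary counters. In: IEEE Symposium on Computer Arithmetic (1991)
16. Zhou, K.: Query learning bounds for advice and nominal automata. arXiv:2409.10822 (2024)

## A Omitted proofs from Section 2

*Proof of Lemma 1.* In each orbit $O$, fix an element $q_O$ and an enumeration $(a_1,\dots,a_d)$ of its support, so $d\le k$. For each $q\in O$, fix $\sigma$ with $q=\sigma\cdot q_O$. The tuple $(\sigma(a_1),\dots,\sigma(a_d))$ enumerates $\operatorname{supp}(q)$. The pattern of $q$ consists of $O$ and this tuple, with each entry outside $X$ replaced by a star. This gives (i).

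For (ii), let $\sigma,\sigma'$ be the permutations chosen for $q,q'$. On the starred positions, $\sigma(a_i)\mapsto\sigma'(a_i)$ is a bijection from $\operatorname{supp}(q)\setminus X$ to $\operatorname{supp}(q')\setminus X$. Extend it to a permutation $\pi$ of the union of these two sets, fixing all other atoms. Then $\pi\sigma$ and $\sigma'$ agree on $\operatorname{supp}(q_O)$, so $\pi\cdot q=q'$.

The last assertion follows by taking $Y=X$. ∎

## B Omitted proofs from Section 3

### B.1 Symmetries with least supports

Replace $G$ by any group of permutations of the atoms for which finitely supported elements have least supports. Let $A$ be finite, with trivial action.

The definition of patterns, Lemma 1(i) and Lemma 2 remain valid. In Step 4 of Proposition 1, Lemma 2(ii) now gives $\operatorname{supp}(q_u)\subseteq X$. The pattern of $q_u$ thus has no stars, and determines $q_u$. So Proposition 1 holds with $\pi$ the identity.

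It follows that no prefix-closed set of $S$ strings is pairwise $\equiv_L$-inequivalent. As in Proposition 2, $L$ has fewer than $S$ classes. The proof of Theorem 3(i) uses only this form of Proposition 1. The automata of Section 4 use only equality tests. They therefore work for any symmetry that has finitely many orbits on the tuples of each length, with the number of orbits multiplied by a constant depending on $k$ and the symmetry. This is the sense in which Theorem 3(ii) carries over.

### B.2 A symmetry for which elimination fails

Let the atoms be the elements of the free Boolean algebra $\mathbb B$ on generators $g_1,g_2,\dots$, and let the group be $\operatorname{Aut}(\mathbb B)$. This is the countable atomless Boolean algebra, so every $\mathbb B^r$ has finitely many orbits.

For $w\in\{0,1\}^t$, let $c_w$ be the meet over $i\le t$ of $g_i$ or its complement, according as $w_i$ is $1$ or $0$. For fixed $t$, these elements are nonzero and pairwise disjoint.

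Let $L$ be any binary language. Let $h_t$ be the join of the $c_w$ with $|w|=t$ and $L(w)=1$, and take $\alpha_t=(g_t,h_t)$. An automaton with state set $\mathbb B\times\{0,1\}$ starts in $(1,L(\epsilon))$. After reading $w$ of length $t\ge1$, it holds $c_w$ and the truth value of $c_w\le h_t$, and it accepts when this value is true. The update is equivariant, and the automaton recognizes $L$. For this symmetry, then, every binary language is recognized with advice.
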